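\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\def\QED{\mbox{\rule[0pt]{1.5ex}{1.5ex}}}
\def\proof{\noindent{\it Proof: }}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Dsep}{\mathcal{D}^{\rm sep}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{On the Logarithmic Cost of Separation for $K$ user Parallel\\ CTIN Interference Networks under Finite Precision CSIT}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sun and Jafar showed that if each sub-channel of a $K$ user parallel Gaussian interference network satisfies the condition of Geng et al.\ and an invertibility condition, then treating interference as noise (TIN) separately on each sub-channel achieves the sum generalized degrees of freedom (GDoF). With finite precision channel state information at the transmitters (CSIT), TIN is optimal for a single sub-channel throughout the larger convex TIN (CTIN) regime. We determine how much joint coding across CTIN sub-channels can gain, for single antenna networks whose fading coefficients are independent across links, sub-channels and time, and are known only to the receivers. The largest possible ratio of joint to separate sum-GDoF lies between $\ln K$ and $1+\ln K$. The upper bound holds for the entire GDoF region, for any number of sub-channels and for arbitrary codes. It is proved by reading the binary digits of the codewords at speeds set by a TIN scheme. The lower bound is achieved with $K!$ sub-channels, and two sub-channels already allow a ratio of $\frac12+\frac14\log_2K$. With perfect CSIT the logarithmic bound fails: when $K$ is a power of two, there are sub-channels on each of which TIN is optimal and for which the ratio is at least $K/(1+\log_2K)$.
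\end{abstract}

\section{Introduction}

Multi-carrier networks commonly manage interference one carrier at a time, by controlling power and treating interference as noise (TIN). For a single carrier this practice has a firm basis. Geng et al.\ \cite{Geng} showed that TIN achieves the whole generalized degrees of freedom (GDoF) region if each direct link is at least as strong, in dB, as the user's strongest incoming and strongest outgoing cross links together. Yi and Caire \cite{YiCaire} found a larger regime, now called the convex TIN (CTIN) regime, in which the TIN region is convex without time sharing. Chan, Wang and Jafar \cite{CWJ} proved that TIN is optimal throughout this regime when the channel state information at the transmitters (CSIT) has finite precision. They also showed that full cooperation among the transmitters can then raise the sum-GDoF by a factor of at most $2-1/K$.

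For several carriers the justification is incomplete, since parallel interference networks can be inseparable \cite{CJ}. Sun and Jafar \cite{SunJafar} asked whether the optimality of TIN passes from the sub-channels to the parallel network. They showed that it does for the sum-GDoF, provided that each sub-channel satisfies the condition of Geng et al.\ and an invertibility condition. Their proof depends on a special feature of that regime: no signal level both causes and suffers interference. It does not apply if we only know that TIN is optimal on each sub-channel.

Some loss must be expected in that case. In their study of alternating connectivity, Sun, Geng and Jafar \cite{SGJ} showed that a receiver can overhear a symbol in one network state and cancel it in another. They obtained gains of $4/3$ with two users and $3/2$ with three users, with no knowledge of the channel coefficients at the transmitters; see also \cite{GCS}. These examples leave open what happens in a large network. Time sharing shows that the gain is at most $K$, and we know of no better earlier bound for CTIN sub-channels. Is separate TIN always within a constant factor of optimal, as the result on transmitter cooperation might suggest? If it is not, how quickly can the loss grow?

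We answer these questions under finite precision CSIT, with coefficients that are independent across links, sub-channels and time. In this model, for positive direct link strengths, the CTIN regime is exactly the set of sub-channels on which TIN without time sharing achieves the GDoF region. Let $\eta_K$ be the supremum of the ratio of joint to separate sum-GDoF over all $K$ user networks made of CTIN sub-channels. Our main result is
\[
\ln K\;\le\;\eta_K\;\le\;1+\ln K .
\]
The upper bound applies to the whole region: every achievable GDoF tuple, divided by $1+\ln K$, is achievable by separate TIN. The lower bound uses $K!$ sub-channels, but logarithmic growth occurs already with two. It needs only Gaussian codebooks and interference decoding, and it is stable under small changes of the link strengths.

The main difficulty is the outer bound. Earlier outer bounds for TIN cancel entropy terms around cycles of users \cite{Geng,SunJafar,CWJ}. Here the sum of the cycle bounds of the sub-channels is violated by an unbounded factor, so another argument is needed. We start from an arbitrary code and read the binary digits of its codewords, most significant first. The number of digits already accounted for serves as a power back-off, and each user's information is accounted for at the rate that TIN would give it with these back-offs. After time $x$, the information accounted for lies in $x$ times the separate TIN region. We prove that the remaining rate is at most $e^{-x}$ times the interference-free rate, and then choose $x=\ln K$.

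Finally, we return to the perfect CSIT models of \cite{SunJafar}, both Gaussian and deterministic. There the gain can be as large as $K/(1+\log_2K)$, for $K$ a power of two, although TIN is optimal on each sub-channel. Channel uncertainty is therefore essential to the logarithmic guarantee.

\section{System Model, Definitions, and Notation}

We write $[K]=\{1,\ldots,K\}$ and $(z)^+=\max(z,0)$. The symbol $\log$ denotes the base two logarithm. Throughout, $K\ge2$.

\subsection{Gaussian Interference Network Model}
There are $K$ single antenna transmitter-receiver pairs and $M$ real sub-channels. At time $t$, on sub-channel $m$, Receiver $k$ observes
\begin{equation}\label{eq:model}
Y_k^{[m]}(t)=\sum_{j=1}^K\sqrt{P^{\alpha_{kj}^{[m]}}}\,G_{kj}^{[m]}(t)X_j^{[m]}(t)+Z_k^{[m]}(t).
\end{equation}
The noise terms are independent standard Gaussians. The strengths $\alpha_{kj}^{[m]}\ge0$ are known to all nodes. Transmitter $j$ maps its own independent, uniformly distributed message $W_j$ to a codeword spanning $n$ channel uses and all sub-channels, subject to $\frac1n\sum_{m,t}\E|X_j^{[m]}(t)|^2\le1$.

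{\bf Finite Precision CSIT:} The coefficients $G_{kj}^{[m]}(t)$ are mutually independent, independent of the messages and the noise, and identically distributed in $t$. Each has a density bounded by $f_{\max}$ and a magnitude in $[1/\Delta,\Delta]$. Their laws do not depend on $P$. The receivers know their values, collectively denoted by $G$, while the transmitters know only their laws. This is the memoryless case of the bounded density model of \cite{DJ}. For example, the coefficients may be uniform on an arbitrarily short fixed interval around $1$. We use this model everywhere except in Section \ref{sec:perfect}.

\subsection{GDoF Framework}
Let $L=\frac12\log P$. The GDoF region $\D$ is the closure of the set of limits $\lim_{P\to\infty}(R_1,\ldots,R_K)/L$ of achievable rate tuples. The sum-GDoF value is denoted by $\D_\Sigma$.

{\bf Separate Coding:} If $\D^{[m]}$ is the GDoF region of sub-channel $m$ alone, then separate coding achieves the Minkowski sum
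\[
\Dsep=\D^{[1]}+\cdots+\D^{[M]},
\]
whose sum-GDoF value is $\Dsep_\Sigma$. This set is compact and convex, and it contains every nonnegative tuple dominated by one of its points. The interference-free GDoF of user $k$ is $a_k=\sum_m\alpha_{kk}^{[m]}$.

{\bf TIN:} Consider one sub-channel with strength matrix $\alpha$. If Transmitter $j$ uses power $P^{-b_j}$, where $b_j\ge0$ is its \emph{back-off}, then TIN gives user $k$ the GDoF
\begin{equation}\label{eq:T}
T_k(\alpha,b)=\Big(\alpha_{kk}-b_k-\max_{j\ne k}(\alpha_{kj}-b_j)^+\Big)^+ .
\end{equation}
Let $\mathcal T(\alpha)$ be the set of nonnegative tuples dominated by $T(\alpha,b)$ for some $b$. No time sharing is included in this definition.

\subsection{Regimes and Cycles}
The condition of Geng et al.\ is
\begin{equation}\label{eq:geng}
\alpha_{jj}\ge\max_{k\ne j}\alpha_{kj}+\max_{i\ne j}\alpha_{ji},\qquad\forall j.
\end{equation}

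{\bf CTIN Sub-channel:} A sub-channel is CTIN \cite{YiCaire,CWJ} if it satisfies the weaker conditions
\begin{align}
\alpha_{ij}+\alpha_{ji}&\le\alpha_{jj},&&\forall i\ne j,\label{eq:C1}\\
\alpha_{kj}+\alpha_{ji}&\le\alpha_{jj}+\alpha_{ki},&&\forall i,j,k.\label{eq:C2}
\end{align}
The instances of (\ref{eq:C2}) with a repeated index are trivial or follow from (\ref{eq:C1}). Also, (\ref{eq:C1}) implies $\alpha_{kj}\le\min(\alpha_{jj},\alpha_{kk})$.

{\bf Cycle Bounds:} These are the inequalities $d_k\le\alpha_{kk}$ and, for distinct users $k_1,\ldots,k_q$ with $q\ge2$ and $k_{q+1}=k_1$,
\begin{equation}\label{eq:cycle}
\sum_{p=1}^q d_{k_p}\le\sum_{p=1}^q\big(\alpha_{k_pk_p}-\alpha_{k_{p+1}k_p}\big).
\end{equation}

{\bf Triangular Sub-channel:} Given an ordering of the users, set $\alpha_{kj}=1$ if $j=k$ or $j$ precedes $k$, and $\alpha_{kj}=0$ otherwise. Each receiver then hears its own transmitter and all earlier ones above the noise floor. Such a sub-channel is CTIN: (\ref{eq:C1}) holds by antisymmetry of the ordering and (\ref{eq:C2}) by transitivity.

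{\bf Extremal Gain:} Let $\eta_{K,M}$ be the supremum of $\D_\Sigma/\Dsep_\Sigma$ over networks with $K$ users, $M$ CTIN sub-channels and $\Dsep_\Sigma>0$. Let $\eta_K=\sup_M\eta_{K,M}$. The study of such extremal ratios follows \cite{CWJ}.

\section{Optimality of TIN for a Single Sub-channel}

We begin by explaining why CTIN is the right class of sub-channels for our question. Part (a) below is Theorem 4.1 of \cite{CWJ}, where the model is complex. For completeness, Section \ref{sec:single} proves it for our real model, together with the elementary part (b).

\begin{theorem}\label{thm:single}
Let $M=1$, with finite precision CSIT.
\begin{enumerate}
\item[(a)] If the sub-channel is CTIN, then $\D=\mathcal T(\alpha)$, and this is the set of nonnegative tuples satisfying all cycle bounds.
\item[(b)] If all $\alpha_{kk}>0$ and $\D=\mathcal T(\alpha)$, then the sub-channel is CTIN.
\end{enumerate}
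\end{theorem}

Thus, for CTIN sub-channels, separate TIN achieves all of $\Dsep$. Any gain over separate TIN must come from coding across sub-channels.

For a triangular sub-channel, the cycle that follows the ordering gives $\sum_kd_k\le K-(K-1)=1$. A network of $M$ triangular sub-channels therefore has $\Dsep_\Sigma=M$.

\section{The Cost of Separation for Parallel Interference Networks}

The following example shows that joint coding can help arbitrarily close to the regime (\ref{eq:geng}). At $\beta=1$ it is a three user example of the kind given in \cite{SGJ}.

\begin{example}\label{ex:three}
Take two triangular sub-channels with orderings $(1,2,3)$ and $(1,3,2)$, and raise every direct strength to $\beta\in[1,2]$. Both sub-channels are CTIN, and (\ref{eq:geng}) holds only at $\beta=2$. The cycle bound gives $\Dsep_\Sigma\le2(3\beta-2)$.

On each sub-channel, let the first two users send $\beta-1$ GDoF each with back-off $1$, and let the last user send $\beta$ GDoF at full power. In addition, let user 1 send one common message of $2-\beta$ GDoF at full power on both sub-channels. Receiver 1 decodes it first. Each of Receivers 2 and 3 decodes it on the sub-channel where that user is second. There the common signal has strength $1$, while everything else has strength at most $\beta-1$. Every receiver then cancels the common signal on both sub-channels, after which all interference is at the noise floor. Hence
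\[
\D_\Sigma\ge2(3\beta-2)+(2-\beta),
\]
and the network is inseparable for every $\beta<2$.
\end{example}

We first bound the size of such gains, and then show that the bound is nearly attained.

\subsection{Outer Bound}

\begin{theorem}\label{thm:outer}
Consider a $K$ user network with any number of CTIN sub-channels and finite precision CSIT. For every $d\in\D$ and every $x\ge0$ there is a tuple $d'\in\Dsep$ such that
\begin{equation}\label{eq:main}
d_k\le x\,d'_k+e^{-x}a_k,\qquad\forall k\in[K].
\end{equation}
\end{theorem}

The proof appears in Sections \ref{sec:cut}--\ref{sec:outer}.

\begin{corollary}\label{cor:outer}
Under the assumptions of Theorem \ref{thm:outer},
\begin{equation}\label{eq:region}
\Dsep\subseteq\D\subseteq(1+\ln K)\,\Dsep .
\end{equation}
Moreover, if $\Dsep_\Sigma>0$, then
\begin{equation}\label{eq:reuse}
\frac{\D_\Sigma}{\Dsep_\Sigma}\le1+\ln\frac{a_1+\cdots+a_K}{\Dsep_\Sigma}.
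\end{equation}
\end{corollary}
\proof Time sharing among the users shows that $(a_1,\ldots,a_K)/K\in\Dsep$. Setting $x=\ln K$ in (\ref{eq:main}) and using convexity gives (\ref{eq:region}). For (\ref{eq:reuse}), sum (\ref{eq:main}) over $k$ with $x=\ln(\sum_ka_k/\Dsep_\Sigma)$.\hfill\QED

\medskip
{\it Remark: The bound (\ref{eq:reuse}) does not involve the size of the network. If separate TIN attains a fraction $1/r$ of the interference-free sum-GDoF, then joint coding gains at most a factor of $1+\ln r$.}

\subsection{Extremal Networks}

\begin{theorem}\label{thm:inner}
Under finite precision CSIT the following hold.
\begin{enumerate}
\item[(a)] The network with one triangular sub-channel for each of the $K!$ orderings satisfies
\[
\frac{\D_\Sigma}{\Dsep_\Sigma}\ge\sum_{r=0}^{K-1}\frac{v_r}{r!}\ge\ln K,
\qquad\mbox{where } v_0=1,\quad v_r=(r-1)!-v_{r-1}.
\]
\item[(b)] There is a network of two triangular sub-channels with $\D_\Sigma/\Dsep_\Sigma\ge\frac12+\frac14\log K$.
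\end{enumerate}
\end{theorem}

The proof appears in Section \ref{sec:inner}. Combining the two theorems gives the main result.

\begin{theorem}\label{thm:main}
For CTIN sub-channels under finite precision CSIT, and every $K\ge2$,
\[
\ln K\le\eta_K\le1+\ln K .
\]
For every $M\ge2$, we have $\frac12+\frac14\log K\le\eta_{K,M}\le1+\ln K$.
\end{theorem}
\proof Apply Corollary \ref{cor:outer} and Theorem \ref{thm:inner}. For $M>2$, add sub-channels with all strengths zero to the network of Theorem \ref{thm:inner}(b).\hfill\QED

\begin{example}
The sequence $v_r$ begins $1,0,1,1,5,19$. For $K=3,4,5,6$, Theorem \ref{thm:inner}(a) gives the gains $3/2$, $5/3$, $15/8$ and $61/30$. With six users, coding across sub-channels thus exceeds the factor $2-1/K$ that bounds the gain from full transmitter cooperation on a single CTIN sub-channel \cite{CWJ}.
\end{example}

{\it Remark: The gains do not depend on exact ties among the strengths. Change each strength in Theorem \ref{thm:inner} by at most $\epsilon<1/2$, keeping the sub-channels CTIN. In every decoding step of Section \ref{sec:inner}, the decoded signals then have strength at least $1-\epsilon$, and the signals treated as noise have strength at most $\epsilon$. The schemes therefore retain a fraction $1-2\epsilon$ of their GDoF, while the cycle bound of each sub-channel is at most $1+2K\epsilon$. The CTIN regime is convex with nonempty interior, so nearly the same gains occur on open sets of fully connected networks.}

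\subsection{Perfect CSIT and the ADT Deterministic Model}\label{sec:perfect}

Consider now the two models of \cite{SunJafar}. In the Gaussian model we set every coefficient in (\ref{eq:model}) equal to $1$. In the ADT deterministic model \cite{ADT}, each user of a triangular sub-channel sends one bit, and Receiver $k$ observes the modulo two sum of the bits of user $k$ and all earlier users.

\begin{theorem}\label{thm:perfect}
In these two models, the GDoF region (respectively, capacity region) of a triangular sub-channel is the simplex $\{d\ge0:\sum_kd_k\le1\}$, which is its TIN region. If $K=2^h$, then there are $h+1$ triangular sub-channels whose joint sum-GDoF (respectively, sum-capacity) is at least $K$.
\end{theorem}
\proof Label the users in order. In the ADT model, $I(W_k;Y_k^n)=H(Y_k^n)-H(Y_{k-1}^n)$ with $Y_0=0$, and these terms sum to at most $n$. In the Gaussian model, first remove the later users from each output. This cannot reduce the mutual information, since they are independent of the remaining terms. The same sum then telescopes for differential entropies, with $Y_0$ equal to noise, and is at most $nL+O(n)$. The simplex is the region defined by the cycle bounds. It is achieved by power control in the Gaussian model, and by letting one user transmit at a time in the ADT model.

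For the second claim, index the users by $\{0,1\}^h$. Order them lexicographically on sub-channel $0$. On sub-channel $m\in[h]$, order them lexicographically after complementing bit $m$. Each user sends the same symbol on all sub-channels, and Receiver $k=(k_1,\ldots,k_h)$ computes
\[
Y_k^{[0]}+\sum_{m:\,k_m=1}\big(Y_k^{[m]}-Y_k^{[0]}\big).
\]
Its own symbol appears once. Let $j\ne k$ first differ from $k$ in bit $i$. The relative order of $j$ and $k$ is the same on all sub-channels except sub-channel $i$. If $k_i=0$, then $j$ follows $k$ on all the sub-channels used. If $k_i=1$, then the contribution of $j$ to $Y_k^{[0]}$ is cancelled by the term $m=i$. In the Gaussian model, what remains besides the desired signal has bounded power. Every user thus obtains one GDoF, or one bit.\hfill\QED

\section{Proofs}

The idea of the outer bound is easiest to see for linear schemes on triangular sub-channels. Since interference cannot be aligned, an observation helps a receiver only if the receiver can resolve all the symbols in it. Suppose that a genie discloses information at unit speed on each sub-channel, starting with the earliest user. At any time, the unknowns in a receiver's useful observations number no more than the useful observations that still contain an unknown. Each such observation, in turn, loses unknowns at unit speed. The number of unknowns should therefore decay like $e^{-x}$. The next three subsections turn this heuristic into a proof for arbitrary codes and arbitrary CTIN strengths.

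\subsection{Received Entropy as a Minimum Cut}\label{sec:cut}

Fix $P$ with $L\ge2$, an achievable rate tuple, and a code of length $n$ from a sequence achieving it. Constants in $O(\cdot)$ depend only on $K,M,\Delta,f_{\max}$ and the strengths. Terms $o(n)$ refer to $n\to\infty$ with $P$ fixed.

Call $s=(m,t)$ a \emph{slot}, and put $\ell_{kj}(s)=L\alpha_{kj}^{[m]}$, so that the link amplitude is $2^{\ell_{kj}(s)}$. Let $N=1+\lceil\max_{k,j,s}\ell_{kj}(s)\rceil$. Let $B_{j,s,i}$ be the $i$-th binary digit of $X_j(s)-\lfloor X_j(s)\rfloor$. For $J\subseteq[K]$ define
\[
\bar X_j(s)=\sum_{i=1}^NB_{j,s,i}2^{-i},\qquad
\bar Y_{k,J}(s)=\Big\lfloor\sum_{j\in J}2^{\ell_{kj}(s)}G_{kj}(s)\bar X_j(s)\Big\rfloor .
\]
A symbol without a slot index denotes the vector over all slots.

Let $U$ be the set of digit positions $(j,s,i)$ with $i\in[N]$, and let $U_j$ be those of user $j$. For $A\subseteq U$, let $p_A$ be the law of the digits $B_A$, and define the random variable
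\[
\imath(A)=-\log p_A(B_A),\qquad \imath(\emptyset)=0 .
\]
If $A$ is itself random, its realized value is substituted in this formula; there is no conditioning on how $A$ was chosen. For every realization, $\imath$ is nondecreasing in $A$. By independence of the users,
\begin{equation}\label{eq:add}
\imath(A)=\sum_j\imath(A\cap U_j).
\end{equation}

A \emph{cut} is a vector $\tau\in\{0,\ldots,N\}^{nM}$, with size $|\tau|=\sum_s\tau_s$. The digits of the users in $J$ that arrive above the cut at Receiver $k$ are
\[
A_{k,J}(\tau)=\{(j,s,i)\in U:\ j\in J,\ i-1<\ell_{kj}(s)-\tau_s\}.
\]
Define the random variable
\[
\Phi_{k,J}=\min_\tau\big[\,|\tau|+\imath(A_{k,J}(\tau))\,\big].
\]

\begin{lemma}\label{lem:cut}
$H(\bar Y_{k,J}\,|\,G)=\E\,\Phi_{k,J}+O(n\log L)$.
\end{lemma}

The lower bound uses the alignment probability estimate of Davoodi and Jafar \cite{DJ}. The statement is a counterpart, for arbitrary codes and several signal levels, of the matroid union analysis of linear schemes in \cite{NEA}.

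\medskip
\proof We omit the subscripts $k,J$.

\emph{Upper bound.} Let $\tau^*$ be a minimizing cut, chosen as a function of the digits. Then $H(\tau^*)\le nM\log(N+1)$. Conditioned on $\tau^*=\tau$, the entropy of $B_{A(\tau)}$ is at most its cross entropy with respect to $p_{A(\tau)}$. Hence $H(B_{A(\tau^*)}|\tau^*)\le\E\,\imath(A(\tau^*))$. The digits outside $A(\tau^*)$ contribute at most $K\Delta2^{\tau^*_s}$ in magnitude in slot $s$. Given $\tau^*$, $B_{A(\tau^*)}$ and $G$, the output $\bar Y(s)$ therefore has $O(2^{\tau_s^*})$ possible values, so $\bar Y$ has conditional entropy at most $\E|\tau^*|+O(n)$. Adding the three terms proves the upper bound.

\emph{Lower bound.} For digit arrays $\omega,\omega'$, let $Q(\omega,\omega')$ be the probability over $G$ that they produce the same $\bar Y$. Since $B=B_U$ is independent of $G$, Jensen's inequality over $G$ gives
\begin{equation}\label{eq:jensen}
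H(\bar Y|G)\ge-\E\log\sum_{\omega'}p_U(\omega')Q(B,\omega').
\end{equation}
Let $\bar x,\bar x'$ be the inputs with digits $\omega,\omega'$. Define the cut $\tau=\tau(\omega,\omega')$ by taking $\tau_s$ to be the least nonnegative integer such that
\[
2^{\ell_{kj}(s)}|\bar x_j(s)-\bar x_j'(s)|\le2^{\tau_s},\qquad\forall j\in J.
\]
If $\tau_s\ge1$, the left side exceeds $2^{\tau_s-1}$ for some $j$. Given the other coefficients, equal outputs in slot $s$ then confine $G_{kj}(s)$ to an interval of length at most $2^{2-\tau_s}$. By independence across slots,
\[
Q(\omega,\omega')\le c_0^{nM}2^{-|\tau|},\qquad c_0=\max(1,4f_{\max}).
\]

For $j\in J$, the set $A(\tau)$ contains the first $b=(\lceil\ell_{kj}(s)-\tau_s\rceil)^+$ digits of $\bar x_j(s)$. If $b\ge1$, then $2^b|\bar x_j(s)-\bar x_j'(s)|<2$. The two strings of $b$ digits, read as integers, thus differ by at most $2$. Call two values of $B_{A(\tau)}$ \emph{neighbors} if this holds for all $j\in J$ and all $s$. The relation is symmetric, and each value has at most $5^{KnM}$ neighbors.

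Let $\nu_\tau$ be the total $p_{A(\tau)}$-probability of the neighbors of $B_{A(\tau)}$, divided by $p_{A(\tau)}(B_{A(\tau)})$. By symmetry, $\E\nu_\tau\le5^{KnM}$. Grouping the arrays $\omega'$ by their cuts,
\[
\sum_{\omega'}p_U(\omega')Q(B,\omega')
\le c_0^{nM}\sum_\tau2^{-|\tau|-\imath(A(\tau))}\nu_\tau
\le c_0^{nM}2^{-\Phi}\sum_\tau\nu_\tau .
\]
Finally, $\E\log\sum_\tau\nu_\tau\le nM\log\big(5^K(N+1)\big)$ by Jensen's inequality. Substitution in (\ref{eq:jensen}) completes the proof.\hfill\QED

\medskip
From now on, $\bar Y_k,A_k,\Phi_k$ refer to $J=[K]$, and $\bar Y_k^0,A_k^0,\Phi_k^0$ refer to $J=[K]\setminus\{k\}$.

\begin{lemma}\label{lem:fano}
$nR_k\le\E[\Phi_k-\Phi_k^0]+O(n\log L)+o(n)$.
\end{lemma}
\proof We use the usual passage to a deterministic channel \cite{BT,DJ}. Let $V$ consist of all the integer parts $\lfloor X_j(s)\rfloor$. These integers have bounded average second moment, so $H(V)=O(n)$. We can write
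\[
Y_k(s)=\sum_j2^{\ell_{kj}(s)}G_{kj}(s)\lfloor X_j(s)\rfloor+\bar Y_k(s)+\tilde Z(s),
\]
where $\tilde Z(s)-Z_k(s)$ is a function of the messages and $G$, of magnitude at most $K\Delta+1$. Therefore
\[
I(W_k;Y_k|G)\le I(W_k;\bar Y_k|G)+H(V)+h(\tilde Z)-h(Z_k)\le I(W_k;\bar Y_k|G)+O(n).
\]
Given $W_k$ and $G$, the value $\bar Y_k(s)$ leaves at most two possibilities for $\bar Y_k^0(s)$. Also, $W_k$ is independent of $(\bar Y_k^0,G)$. Thus $H(\bar Y_k|W_k,G)\ge H(\bar Y_k^0|G)-nM$. Fano's inequality and Lemma \ref{lem:cut} finish the proof.\hfill\QED

\subsection{A Covering Property of TIN}

The next lemma shows how the CTIN conditions enter. Whatever the back-offs, the users heard above a given level at a receiver have enough TIN GDoF between them to fill the space from that level up to the strongest received signal.

\begin{lemma}\label{lem:cover}
Let $\alpha$ satisfy (\ref{eq:C1}) and (\ref{eq:C2}). For every $b\in\mathbb R_+^K$, every receiver $k$ and every $\theta\ge0$,
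\[
\sum_{j:\ \alpha_{kj}-b_j>\theta}T_j(\alpha,b)\ \ge\ \Big(\max_j(\alpha_{kj}-b_j)-\theta\Big)^+ .
\]
\end{lemma}
\proof Put $r_{lj}=\alpha_{lj}-b_j$ and $T_j=T_j(\alpha,b)$. We may assume that $F=\{j:r_{kj}>\theta\}$ is nonempty. Call $j$ \emph{terminal} if $r_{ji}\le0$ for all $i\ne j$. In that case $T_j\ge r_{jj}\ge r_{kj}$. Otherwise let $j^+\ne j$ be a strongest interferer at Receiver $j$. By (\ref{eq:T}) and (\ref{eq:C2}),
\begin{equation}\label{eq:step}
T_j\ge r_{jj}-r_{jj^+}\ge r_{lj}-r_{lj^+},\qquad\forall l\in[K].
\end{equation}
Let $j_1$ maximize $r_{kj}$, and set $j_{p+1}=j_p^+$ for as long as this gives a new element of $F$. We obtain distinct users $j_1,\ldots,j_q\in F$. Since all $T_j\ge0$, it suffices to show that $\sum_{p\le q}T_{j_p}\ge r_{kj_1}-\theta$. There are three ways for the sequence to end.
\begin{enumerate}
\item The user $j_q$ is terminal. Sum (\ref{eq:step}) with $l=k$ over $p<q$ and add $T_{j_q}\ge r_{kj_q}$. The total is at least $r_{kj_1}$.
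\item We have $j_q^+\notin F$. Summing (\ref{eq:step}) with $l=k$ over $p\le q$ gives at least $r_{kj_1}-r_{kj_q^+}\ge r_{kj_1}-\theta$.
\item We have $j_q^+=j_{q'}$ for some $q'<q$. Write $j=j_{q'}$ and $i=j_{q'+1}$. Summing (\ref{eq:step}) with $l=i$ over $q'<p\le q$ gives at least $r_{ii}-r_{ij}$. Adding $T_j\ge r_{jj}-r_{ji}$ and using (\ref{eq:C1}),
\[
\sum_{p=q'}^qT_{j_p}\ge\alpha_{ii}+\alpha_{jj}-\alpha_{ij}-\alpha_{ji}\ge\alpha_{jj}\ge r_{kj}.
\]
By (\ref{eq:step}) with $l=k$, the terms $p<q'$ contribute at least $r_{kj_1}-r_{kj}$. The total is again at least $r_{kj_1}$.\hfill\QED
\end{enumerate}

The conditions (\ref{eq:C1}) and (\ref{eq:C2}) are homogeneous, so the lemma also applies to each matrix $\ell(s)$.

\subsection{Proof of Theorem \ref{thm:outer}}\label{sec:outer}

A \emph{reading rule} reads all the digits in $U$ one at a time, choosing each position as a function of the positions and values read earlier. If $u$ is read when the set of positions already read is $A$, its \emph{cost} is
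\[
c(u)=\imath(A\cup\{u\})-\imath(A)\ge0 .
\]
Write $c(S)=\sum_{u\in S}c(u)$. By (\ref{eq:add}), the costs of each user's digits telescope:
\begin{equation}\label{eq:tele}
c(U_k)=\imath(U_k).
\end{equation}
These costs play the role of Edmonds' greedy vector of a polymatroid \cite{Edmonds}. However, $\imath$ need not be submodular for a given realization. We compensate for this with a standard likelihood ratio argument.

Call $S\subseteq U$ a \emph{prefix set} if, for each pair $(j,s)$, it contains an initial segment of the digits of that pair and no others. Call $S$ \emph{thin} if it contains at most one digit of each pair. There are $\Lambda=(N+1)^{KnM}$ sets of each kind.

\begin{lemma}\label{lem:read}
For every reading rule there is a random variable $\xi\ge0$, with $\E\xi=O(n\log L)$, such that the following hold for every realization.
\begin{enumerate}
\item[(a)] For all prefix sets $C\subseteq S$, the set $S'$ of digits of $S$ that are read after all the digits of $C$ satisfies $c(S')\le\imath(S)-\imath(C)+\xi$.
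\item[(b)] For all thin sets $S$, we have $c(S)\le KnM+\xi$.
\end{enumerate}
The constant in $O(\cdot)$ does not depend on the rule.
\end{lemma}
\proof Fix $C\subseteq S$. Define a law $q$ on digit arrays by following the reading rule and generating each digit when it is read. Whether the next digit belongs to $S'$ is determined by the past. If it does, draw it from its true conditional law given only the earlier digits in $S$. Otherwise draw it from its true conditional law given all earlier digits. Any law may be used when the conditioning event has probability zero.

All the digits of $S\setminus S'$ are read before those of $S'$. Hence, on the support of $p_U$,
\[
\log\frac{q(B)}{p_U(B)}=c(S')-\imath(S)+\imath(S\setminus S')\ge c(S')-\imath(S)+\imath(C).
\]
Since $\E[q(B)/p_U(B)]\le1$, we obtain $\E\,2^{c(S')-\imath(S)+\imath(C)}\le1$. Similarly, drawing the digits of a fixed thin set $S$ uniformly gives $\E\,2^{c(S)-|S|}\le1$.

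Let $\xi$ be the logarithm of the sum of all these exponentials, over all pairs of prefix sets $C\subseteq S$ and all thin sets. Then $\xi$ dominates each exponent, and the empty set shows that $\xi\ge0$. By Jensen's inequality, $\E\xi\le\log(\Lambda^2+\Lambda)=O(n\log L)$.\hfill\QED

\medskip
Since these inequalities hold simultaneously, we may apply them to sets that depend on the realization.

\paragraph{Step 1: A reading rule driven by TIN.}
Fix $x\ge0$. For each pair $(j,s)$, place its $N$ digits in a queue, most significant first. The process runs in continuous time $y\in[0,x]$. A digit is read as soon as it reaches the head of its queue, which determines its cost. It stays at the head until this cost has been paid, and then it leaves. A digit of cost zero leaves immediately. Simultaneous events are handled according to a fixed priority order on $U$.

Let $b_j(s,y)$ be the number of digits that have left queue $(j,s)$ by time $y$, counting all the events at that instant. The head of this queue is paid for at the rate
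\[
T_j\big(\ell(s),b(s,y)\big).
\]
An empty queue has rate zero, because $N\ge\ell_{jj}(s)$. There are finitely many events, and the rates are constant between them. At time $x$, stop the payments and read the remaining digits in a fixed order. Each choice depends only on digits already read, so this is a reading rule. Let $\xi$ be given by Lemma \ref{lem:read}.

The total payment for the digits of user $k$ is
\[
\Pi_k=\int_0^x\sum_sT_k\big(\ell(s),b(s,y)\big)\,dy .
\]
In a slot of sub-channel $m$, we have $T(\ell(s),b)=L\,T(\alpha^{[m]},b/L)\in L\,\D^{[m]}$. By convexity, there is a tuple $d'\in\Dsep$ such that
\begin{equation}\label{eq:pay}
\E\,\Pi_k=nL\,x\,d_k',\qquad\forall k .
\end{equation}

Let $\mathcal R(y)$ be the set of digits read by time $y$, excluding the final reading after payments stop. Let $\gamma_k=c(U_k\setminus\mathcal R(x))$. Each digit of $\mathcal R(x)$ is either fully paid for or at the head of a queue, and the heads form a thin set. By (\ref{eq:tele}) and Lemma \ref{lem:read}(b),
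\begin{equation}\label{eq:split}
\imath(U_k)\le\Pi_k+\gamma_k+KnM+\xi .
\end{equation}
It remains to bound $\gamma_k$.

\paragraph{Step 2: The payment rate seen by a receiver.}
Fix a receiver $k$ and a realization of the digits. Let $\tau$ be a cut attaining $\Phi_k^0$, and consider the prefix set
\[
S=A_k^0(\tau)\cup U_k\ \supseteq\ A_k(\tau).
\]
The total height of the unpaid signals above this cut is
\[
\psi(y)=\sum_s\psi_s(y),\qquad
\psi_s(y)=\Big(\max_j\big(\ell_{kj}(s)-b_j(s,y)\big)-\tau_s\Big)^+ .
\]
If $\ell_{kj}(s)-b_j(s,y)>\tau_s$, then queue $(j,s)$ is nonempty and its head belongs to $A_k(\tau)$. Applying Lemma \ref{lem:cover} in each slot, the digits of $S$ are paid for at a total rate of at least $\psi(y)$.

Payments during $[y,x]$ go to digits that are heads at time $y$ or belong to $\mathcal R(x)\setminus\mathcal R(y)$. No digit receives more than its cost. The digits counted in $\gamma_k$ also belong to $S$, and they lie outside $\mathcal R(x)$. Using Lemma \ref{lem:read}(b) for the heads,
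\begin{equation}\label{eq:low}
\gamma_k+\int_y^x\psi(z)\,dz\le c\big(S\setminus\mathcal R(y)\big)+KnM+\xi .
\end{equation}

\paragraph{Step 3: The information that remains.}
Define a second cut by $\sigma_s=\tau_s+\lceil\psi_s(y)\rceil$. Then $\tau_s\le\sigma_s\le N$, and $\sigma_s\ge\ell_{kj}(s)-b_j(s,y)$ for every $j$. Thus $C=A_k(\sigma)$ is a prefix set contained in $S$, and all its digits have left their queues by time $y$. In particular, all of $S\setminus\mathcal R(y)$ is read after $C$.

By (\ref{eq:add}) and the definitions of the minimum cuts,
\[
\imath(S)=\imath(U_k)+\Phi_k^0-|\tau|,\qquad \imath(C)\ge\Phi_k-|\sigma| .
\]
Since $|\sigma|-|\tau|\le\psi(y)+nM$, Lemma \ref{lem:read}(a) gives
\begin{equation}\label{eq:up}
c\big(S\setminus\mathcal R(y)\big)\le\psi(y)+\imath(U_k)-(\Phi_k-\Phi_k^0)+nM+\xi .
\end{equation}

\paragraph{Step 4: Exponential decay.}
Put
\[
\zeta=\imath(U_k)-(\Phi_k-\Phi_k^0)+(K+1)nM+2\xi,\qquad
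\phi(y)=\gamma_k-\zeta+\int_y^x\psi(z)\,dz .
\]
Together, (\ref{eq:low}) and (\ref{eq:up}) say that $\phi(y)\le\psi(y)$ for all $y\in[0,x]$. The function $\phi$ is continuous, and $\phi'=-\psi\le-\phi$ except at finitely many points. Hence $e^y\phi(y)$ is nonincreasing, and
\[
\gamma_k-\zeta=\phi(x)\le e^{-x}\phi(0)\le e^{-x}\psi(0)\le e^{-x}nLa_k .
\]
The last step uses $\ell_{kj}(s)\le\ell_{kk}(s)$. When this is substituted in (\ref{eq:split}), the term $\imath(U_k)$ cancels, leaving
\[
\Phi_k-\Phi_k^0\le\Pi_k+e^{-x}nLa_k+(2K+1)nM+3\xi .
\]
Take expectations and apply Lemma \ref{lem:fano} and (\ref{eq:pay}). For all $k$,
\[
nR_k\le nL\big(x\,d_k'+e^{-x}a_k\big)+O(n\log L)+o(n).
\]
The tuple $d'$ depends on the code, but it lies in the compact set $\Dsep$. Divide by $nL$, and let first $n$ and then $P$ tend to infinity along subsequences on which $d'$ converges. This proves (\ref{eq:main}) for every limit of achievable tuples, and compactness extends it to the closure.\hfill\QED

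\medskip
{\it Remark: The balance between a linearly growing cost and an exponentially shrinking remainder is familiar from the analysis of greedy covering algorithms \cite{Wolsey}.}

\subsection{Proof of Theorem \ref{thm:inner}}\label{sec:inner}

All messages below use independent Gaussian codebooks, with a constant power per slot chosen to meet the power constraint. We repeatedly use the following consequence of the multiple access coding theorem. Suppose that a receiver has subtracted the codewords it has already decoded. Suppose also that in each of $n\mu$ slots it hears the same set of remaining codewords at strength $1$, and everything else at the noise floor. Then it can decode this set whenever the GDoF of its messages sum to at most $\mu$. Indeed, each multiple access constraint has a right side of at least $\mu L-O(1)$, because the coefficient magnitudes lie in $[1/\Delta,\Delta]$.

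\paragraph{Part (a): All orderings.}
For every nonempty sequence $\pi$ of distinct users, create a message $W_\pi$ belonging to the last user of $\pi$. If $\pi$ omits $r$ users, give this message $v_r$ GDoF and encode it across the $r!$ sub-channels whose orderings begin with $\pi$. Each user thus sends exactly one codeword on each sub-channel. By induction, $0\le v_r\le(r-1)!$ for $r\ge1$, so the assignment is valid. The cascade of messages, and the harmonic sum that results, resemble those of Maddah-Ali and Tse \cite{MAT}, although no feedback is used here.

Receiver $k$ goes through the sequences $\pi$ that do not contain $k$, in order of increasing length, and decodes $W_\pi$ and $W_{(\pi,k)}$. It starts with the empty sequence, for which only $W_{(k)}$ is to be decoded. This message is heard alone on $(K-1)!$ sub-channels, and $v_{K-1}\le(K-1)!$.

Now let $\pi$ be nonempty and omit $r\ge1$ users. The receiver looks at the $(r-1)!$ sub-channels whose orderings begin with $(\pi,k)$. There it hears the messages indexed by the nonempty prefixes of $(\pi,k)$. Those indexed by proper prefixes of $\pi$ have already been decoded. Only $W_\pi$ and $W_{(\pi,k)}$ remain, and they are decodable because
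\[
v_r+v_{r-1}=(r-1)! .
\]
Hence every receiver recovers all its own messages.

There are $K!/r!$ sequences that omit $r$ users, and $\Dsep_\Sigma=K!$. The gain is therefore at least $\sum_{r<K}v_r/r!$. For $K=2,3,4,5$ this equals $1,3/2,5/3,15/8$, which exceeds $\ln K$ in each case. For $r\ge5$, the bound $v_{r-1}\le(r-2)!$ gives
\[
\frac{v_r}{r!}\ge\frac1r-\frac1{r(r-1)}\ge\frac1{r+2}.
\]
So for $K\ge6$ the gain is at least
\[
\frac{15}8+\sum_{i=7}^{K+1}\frac1i=\sum_{i=1}^{K+1}\frac1i-\frac{23}{40}>\ln K,
\]
since $\sum_{i\le K+1}1/i-\ln(K+1)$ exceeds Euler's constant $0.577\ldots$, and $23/40=0.575$.

\paragraph{Part (b): Two sub-channels.}
Let $h=\lfloor\log(K+1)\rfloor-1$. Identify $2^{h+1}-1$ of the users with the vertices of a complete binary tree of depth $h$. Any other users are silent and come last in both orderings. On sub-channel 1, list each vertex, then its left subtree, and then its right subtree. On sub-channel 2, exchange left and right.

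Divide the block into $2^h$ equal intervals, one for each leaf. During the interval of a leaf, exactly the users on the path from the root to that leaf transmit, on both sub-channels. Each user sends a single codeword across all its active slots. An internal vertex at depth $i$ sends $2^{-i-1}$ GDoF, and a leaf sends $2^{1-h}$ GDoF.

Receiver $k$ first decodes its proper ancestors, from the root downwards. Let $u$ be its ancestor at depth $i$, and suppose that $k$ is in the left subtree of $u$. The receiver listens on sub-channel 1 during the intervals of the leaves in the right subtree of $u$. These make up $n2^{-i-1}$ slots. In them, the active users below $u$ all follow $k$ in the ordering, and the ancestors of $u$ have already been decoded. Thus $u$ is heard alone and can be decoded. If $k$ is in the right subtree, the symmetric argument uses sub-channel 2.

Once its ancestors are cancelled, user $k$ has no interference above the noise floor in its own active slots, since its descendants follow it in both orderings. A user at depth $i$ has $2n2^{-i}$ such slots, which suffice for its own message.

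Each of the $h$ internal levels contributes $1/2$ GDoF, and the leaves contribute $2$. Since $\Dsep_\Sigma=2$ and $h>\log K-2$, the gain is at least $1+h/4\ge\frac12+\frac14\log K$.\hfill\QED

\subsection{Proof of Theorem \ref{thm:single}}\label{sec:single}

\paragraph{Part (a).}
Theorem 2 of \cite{Geng} shows, for arbitrary strengths, that every nonnegative tuple satisfying the cycle bounds belongs to $\mathcal T(\alpha)$. Also $\mathcal T(\alpha)\subseteq\D$. It remains to show that $\D$ satisfies (\ref{eq:cycle}), since the single user bounds are immediate.

Let $i\ne j$, and let $\tau$ attain $\Phi_j^0$. Put $\tau_s'=\min(N,\tau_s+\lceil\ell_{ii}-\ell_{ji}\rceil)$. By (\ref{eq:C1}), the set $A_i(\tau')$ contains no digit of user $j$. By (\ref{eq:C2}), its other digits all belong to $A_j^0(\tau)$. Hence
\[
\Phi_i\le\Phi_j^0+n(\ell_{ii}-\ell_{ji}+1).
\]
Sum the bounds of Lemma \ref{lem:fano} around a cycle, apply this inequality to consecutive users, and pass to the limit. This gives (\ref{eq:cycle}).

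\paragraph{Part (b).}
If $d\le T(\alpha,b)$ has all coordinates positive, then $d_k\le\alpha_{kk}-b_k-\alpha_{kj}+b_j$ for all $j\ne k$. Summing around a cycle gives (\ref{eq:cycle}). The region $\D$ is convex and contains a positive tuple, so each of its points is a limit of positive tuples in $\D$. Thus all of $\D$ satisfies (\ref{eq:cycle}).

Let only user $i$ transmit, with $d_i=\alpha_{ii}$. The bound for the cycle $(i,j)$ then gives (\ref{eq:C1}). Next, for distinct $i,j,k$, let only users $i$ and $k$ transmit, at full power. They achieve $d_i=\alpha_{ii}-\alpha_{ik}$ and $d_k=\alpha_{kk}-\alpha_{ki}$. The bound for the cycle $(i,j,k)$ then gives (\ref{eq:C2}).\hfill\QED

\section{Discussions}

Under finite precision CSIT, separate TIN over CTIN sub-channels achieves the GDoF region to within a factor of $1+\ln K$, and no factor below $\ln K$ is valid for all such networks. The separability found in \cite{SunJafar} therefore depends on more than the optimality of TIN on each sub-channel. In our constructions, the gain comes from receivers that decode interference on one sub-channel in order to remove it from another.

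Three questions remain. The first is the exact value of $\eta_K$ within its interval of length one, along with the leading constant of $\eta_{K,M}$ for fixed $M$. The second concerns coefficients that are unknown to the transmitters but constant in time. Theorem \ref{thm:inner} uses no time variation in its coding schemes, but Lemma \ref{lem:cut} relies on fresh uncertainty in every slot. The third is whether the gain $K/(1+\log K)$ of Theorem \ref{thm:perfect} has the largest possible order for triangular sub-channels with unit coefficients.

\end{document}
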